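# The Price of Tractability for Spectral Mask Constraints in Multidimensional FIR Filter Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral mask bounds the magnitude response of a finite impulse response (FIR) filter from above and below. In one dimension, a filter of order $n$ that meets a given mask can be found, whenever one exists, by convex optimization and spectral factorization. In higher dimensions spectral factorization fails, and we determine how much extra order must be spent to recover a polynomial-time design method. We consider complex coefficients and piecewise constant masks bounded by one, and allow the mask to be violated by $\delta$. If some filter of order $n$ meets the mask, linear-phase design achieves order $O(n/\delta)$, and neither it nor the autocorrelation relaxation can guarantee less. For two-dimensional masks with a stop band, we give a deterministic polynomial-time algorithm that achieves order $O(n\delta^{-1/2-\varepsilon})$ for any $\varepsilon>0$. We also prove that order $n\delta^{-1/2+\varepsilon}$ is NP-hard to achieve, for every sufficiently small fixed $\delta$. In three or more dimensions, we prove that order $cn/\delta$ is NP-hard to achieve for some constant $c>0$. Thus, unless P = NP, the optimal exponent of $1/\delta$ for such masks is $0$ in one dimension, $1/2$ in two, and $1$ in three or more.

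**Keywords:** multidimensional FIR filters; beamforming; spectral masks; spectral factorization; computational complexity

## I. Introduction

A $d$-dimensional FIR filter of order $n$, with complex coefficients $g_k$, has the frequency response
$$G(x)=\sum_{k\in\{-n,\dots,n\}^d}g_k e^{-\mathrm j2\pi k\cdot x},\qquad x\in(\mathbb R/\mathbb Z)^d,$$
where $\mathrm j=\sqrt{-1}$. Image filters and planar antenna arrays have $d=2$, and video filters have $d=3$. A spectral mask requires that
$$L(x)\le |G(x)|\le U(x)\qquad\text{for all }x. \tag{1}$$
We take $0\le L\le U\le1$ to be constant on the cells of a uniform grid, and given by a list of rational values. We say that $G$ *meets* the mask if (1) holds, and meets it *within* $\delta$ if (1) holds with $L-\delta$ and $U+\delta$.

Constraint (1) consists of infinitely many inequalities, and its lower bound is not convex. For $d=1$ both difficulties can be removed. The constraint is linear in the autocorrelation, from which a filter is recovered by spectral factorization [2]. Davidson, Luo and Sturm [1] showed that it is then equivalent to finitely many linear matrix inequalities (LMIs). They named multidimensional filters as a direction for further work.

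For $d\ge2$, exact LMI descriptions of nonnegative polynomials do not exist in general [3], although sum-of-squares approximations work well [4]. Once a tolerance $\delta$ is allowed, this difficulty can be handled by discretization. Non-convexity is more serious, and there are two usual responses. One is to insist on linear phase. The other is to design an autocorrelation and then try to factor it. However, a positive trigonometric polynomial in several variables is a sum of squared magnitudes [5] but is rarely a single one [6], [7]. The available substitutes produce factors of infinite support, which must be truncated [8], [9]. NP-hardness is known for beamforming with arbitrary steering vectors [10], but that result does not concern uniform arrays or the effect of adding elements.

Since a designer can always add coefficients, we ask how many must be added. A *design algorithm with overhead* $\Lambda$ takes a mask, an order $n$ and a tolerance $\delta$. It runs in time polynomial in $n$, $1/\delta$ and the length of the list, and does one of two things:

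- it reports, correctly, that no filter of order $n$ meets the mask; or
- it returns a filter of order at most $\Lambda n$ that meets the mask within $\delta$.

The best general guarantee that we know of for $d\ge2$ is overhead $O(1/\delta)$, a routine consequence of Jackson's theorem (Proposition 1). Neither of the two usual approaches can improve on it (Proposition 2).

In this paper we determine the optimal exponent of $1/\delta$ in every dimension. A two-dimensional mask is said to have a *stop band* if $L$ vanishes on some square of side $1/n$. In the table, $\varepsilon>0$ is arbitrary, $c>0$ is a constant, and hardness holds for every sufficiently small fixed $\delta$.

| Dimension | Achievable overhead | NP-hard overhead |
|---|---|---|
| $d=1$ | $1$, by [1], [2] | none |
| $d=2$, with a stop band | $O(\delta^{-1/2-\varepsilon})$, Theorem 1 | $\delta^{-1/2+\varepsilon}$, Theorem 2 |
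| $d\ge3$ | $O(1/\delta)$, Proposition 1 | $c/\delta$, Theorem 3 |

The reason for the exponent $1/2$ is geometric. At the scale $\sqrt\delta/n$, a filter is affine up to $O(\delta)$, so the narrow valleys of its magnitude lie along curves that neither branch nor cross. The non-convex part of the design can then be solved along those curves by dynamic programming. At slightly coarser scales valleys can interact, and they can encode a satisfiability problem. In three dimensions, curves of zeros already interact at the scale $\delta/n$.

Two ingredients are borrowed. Section V–A uses the "zero flipping" ambiguity of phase retrieval [6], and Lemma 7 pairs phase singularities as is done in phase unwrapping [11].

Our notation is as follows. The disc of radius $r$ about $z$ is $B(z,r)$, and the plane is identified with $\mathbb C$ when convenient. A sum of exponentials $e^{\mathrm j\xi\cdot p}$ has *bandwidth* $M$ if every $\|\xi\|_\infty\le M$. On a torus of side $P$, order $m$ corresponds to bandwidth $2\pi m/P$. We use two classical facts [12].

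- *Bernstein's inequality.* If $G$ has bandwidth $M$, its first partial derivatives are bounded by $M\sup|G|$.
- *Jackson's theorem.* If the $k$th derivatives of a periodic $F$ are bounded by $B$, its de la Vallée Poussin mean of bandwidth $M$ is within $C_{k,d}BM^{-k}$ of $F$. For $k=1$ a Lipschitz bound suffices. The mean commutes with differentiation and preserves real functions.

## II. Overhead of the Convex Formulations

This section shows that the two usual approaches have overhead of order $1/\delta$. We begin with a lemma that will also be used in Section V.

**Lemma 1:** Let $g_1,g_2,\dots$ be finite exponential sums on $\mathbb R^d$ whose bandwidths tend to zero, with $|g_k(z)|\le C(1+|z|)^2$. Then a subsequence converges to a polynomial, locally uniformly together with its first derivatives.

*Proof.* Fix a Schwartz function $\kappa$ whose Fourier transform is one near the origin. For large $k$ we have $g_k=g_k*\kappa$, so all derivatives are locally bounded uniformly in $k$. A subsequence therefore converges as stated, and also in the sense of tempered distributions. The Fourier transform of the limit is supported at the origin, so the limit is a polynomial. **Q.E.D.**

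**Proposition 1:** For each $d$, linear programming gives a design algorithm with overhead $O(1/\delta)$ that returns zero-phase filters.

*Proof.* If $G$ meets the mask, then $|G|$ is $O(n)$-Lipschitz. Hence some real-valued $H$ of order $O(n/\delta)$, with coefficients bounded by $2$, is within $\delta/4$ of $|G|$. We search for such an $H$ with $L-\delta/2\le H\le U+\delta/2$ on a refinement of the grid of the mask. Because the coefficients are bounded, polynomially many grid points and polynomial precision ensure that every solution satisfies $L-\delta\le H\le U+\delta$ everywhere. If there is no solution, $G$ does not exist. **Q.E.D.**

**Proposition 2:** Let $d=2$. There is a $c>0$ such that, for all small $\delta$ and all $n\ge2$, there are two masks with stop bands and the following properties.

(a) The first is met by a filter of order $n$. No linear-phase filter of order at most $cn/\delta$ meets it within $\delta$.

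(b) The second satisfies $L^2\le|G_1|^2+|G_2|^2\le U^2$ for two filters of order $n$. No single filter of order at most $cn/\delta$ meets it within $\delta$.

*Proof.* Put $\beta=K\delta$, $G_1=(\sin2\pi nx_1+\mathrm j\beta)/2$ and $G_2=(\sin2\pi nx_2)/2$. Let $a=|G_1|$ in (a), and $a=(|G_1|^2+|G_2|^2)^{1/2}$ in (b). Choose $L\le a\le U$ with $U-L\le\delta$, and then insert a stop band away from the origin.

We claim that $c=K^{-2}$ works for $\delta\le K^{-2}$ when $K$ is large. Otherwise, take counterexamples $G$ with $K\to\infty$, replacing $G$ by its real amplitude in case (a). Lemma 1 applies to $2\beta^{-1}G(\beta z/(2\pi n))$. In case (a) it gives a real polynomial with $g^2=1+z_1^2$, which is impossible. In case (b) it gives an affine $g$ with $|g|^2=1+z_1^2+z_2^2$. This is also impossible, since as quadratic forms in $(1,z_1,z_2)$ the left side has rank at most two and the right side has rank three. **Q.E.D.**

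## III. Geometry of a Two-Dimensional Mask

In this section we isolate the frequencies at which a positive response will not do, and show that they lie along disjoint curves. The outcome is recorded in Lemmas 4 and 5.

It is enough to meet the mask within $O(\delta)$, so we may assume that $\delta$ is small and that $\delta^{-1/2}$ is an integer. We use the coordinate $p=8nx$ on a torus of side $8n$. A filter of order $n$ that meets the mask then has all its derivatives bounded by one. Put
$$r=\frac{\sqrt\delta}{100},\qquad w=\frac rK,\qquad h=\frac r{K^2},\qquad \rho=\frac{\sqrt\delta}{\log^2(1/\delta)},$$
where $K$ is a large absolute integer. The constants in estimates of distances and angles do not depend on $K$. Those in derivative bounds may.

Call $F$ *tame* if $|\partial^\alpha F|\le C_\alpha\rho^{-|\alpha|}$ for all $\alpha$. Call it *regular* if it does not vanish and $|\partial^\alpha F|\le C_\alpha\rho^{-|\alpha|}|F|$ for all $\alpha$. The chain rule gives the following facts.

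- Products of tame functions are tame, and bounded regular functions are tame.
- Products, quotients and moduli of regular functions are regular, as are square roots of positive regular functions.
- A bounded continuous branch of the argument of a regular function is tame.

We need cutoff functions that respect regularity. Let $\psi(\tau)=e^{-1/\tau}$ for $\tau>0$, and $\psi(\tau)=0$ otherwise. Then
$$|\psi^{(k)}|\le C_k(1+\log(1/\psi))^{2k}\psi\le C_k'\log^{2k}(1/\delta)\,(\psi+\delta^2).$$
Normalizing the bumps $\psi(1-|p-z|^2/h^2)$, for $z$ in the grid $h\mathbb Z^2$, gives a partition of unity $\{\varphi_z\}$. Normalizing the pair $(\psi(1-\tau),\psi(\tau))$ gives steps $(\chi_1,\chi_2)$ that pass from $(1,0)$ to $(0,1)$ with $\chi_1^2+\chi_2^2=1$. We use these across intervals of length at least $h$. All the denominators are bounded below, so each of these functions $\varphi$ satisfies
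$$|\partial^\alpha\varphi|\le C_\alpha\rho^{-|\alpha|}(\varphi+\delta^2). \tag{2}$$

Let $\mathcal A$ be the class of complex affine functions, on small discs, with the following two properties. Their partial derivatives lie in $\delta(\mathbb Z+\mathrm j\mathbb Z)$ and have modulus at most $2$. Their values on the grid lie in $\delta h(\mathbb Z+\mathrm j\mathbb Z)$.

We say that $f\in\mathcal A$ *fits* on a disc if $L-2\delta\le|f|\le U+2\delta$ there. Only polynomially many $f$ can fit on a given disc. They can be listed in polynomial time, since each test involves quadratic inequalities in two variables.

The singular value decomposition of the Jacobian of a nonconstant $f$ gives
$$f=\zeta(\sigma t+\mathrm jv),\qquad |\zeta|=1,\quad|\nabla t|=1,\quad \nabla v\perp\nabla t,\quad|\nabla v|\le\sigma, \tag{3}$$
where $t$ and $v$ are real affine functions and $\sigma=\sigma(f)$ is the largest singular value. For constant $f$ we put $\sigma(f)=0$. A grid point $z$ is *flat* if some $f_z\in\mathcal A$ fits on $B(z,h)$ and satisfies
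$$|f_z(z)|+\delta\ge2h\,\sigma(f_z).$$
Otherwise it is *rigid*. Let $Z$ be the set of rigid points.

**Lemma 2:** On the set of points at distance more than $h$ from $Z$, the function
$$a=\Big(\delta^2+\sum_z\varphi_z|f_z|^2\Big)^{1/2}$$
is regular, and $L-2\delta\le a\le U+3\delta$.

*Proof.* Only flat points contribute to the sum, and the bounds follow by convexity. On $B(z,h)$ we have $h\sigma(f_z)\le|f_z|+\delta$, so $|f_z|^2+\delta^2$ is regular there. Since $|f_z|\le2$, (2) gives
$$|\partial^\alpha(\varphi_z|f_z|^2)|\le C_\alpha\rho^{-|\alpha|}(\varphi_z|f_z|^2+\delta^2).$$
A bounded number of terms are present at each point, so $a^2$ is regular. **Q.E.D.**

**Lemma 3:** Let $z\in Z$, and let $f$ fit on $B(z,100r)$. Then $\sigma(f)>\delta/(2h)$, and every rigid point of $B(z,99r)$ is within $2h$ of the line $\{t=0\}$.

*Proof.* If $z'$ is such a point, then $f$ fits on $B(z',h)$. Rigidity forces $\sigma|t(z')|+\delta\le|f(z')|+\delta<2h\sigma$. **Q.E.D.**

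Choose a maximal subset of $Z$ whose points are at least $r$ apart, and call these points *nodes*. Join two nodes if they are at most $10r$ apart and no third node is closer to both than they are to each other.

**Lemma 4:** In polynomial time we can either conclude that no filter of order $n$ meets the mask, or obtain both of the following.

(a) Each component of the graph of nodes is a cycle or a path, possibly a single node.

(b) Each node $z_i$ has a function $f_i\in\mathcal A$ that fits on $B(z_i,100r)$, and $|f_i-f_{i'}|\le4\delta$ on $B(z_i,90r)$ whenever $z_i$ and $z_{i'}$ are joined.

*Proof.* Suppose that $G$ meets the mask. On $B(z_i,100r)$ it differs by at most $\delta$ from its first-order Taylor polynomial, and hence by at most $2\delta$ from a member of $\mathcal A$. These members satisfy (b). We may therefore stop if some node admits no fitting function.

Otherwise Lemma 3 shows that the nodes in $B(z_i,99r)$ lie within $2h$ of a line. They are $r$-separated and $h\ll r$, so they are ordered along that line. Two of them are joined exactly when they are consecutive and at most $10r$ apart. This proves (a).

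The conditions in (b) couple only neighbouring nodes, and each node has polynomially many choices. Dynamic programming along each path or cycle finds a solution or shows that there is none. **Q.E.D.**

Number and orient each component, and write each $f_i$ in the form (3). Choose the common sign of $(\zeta_i,t_i,v_i)$ so that $t_i$ increases to the left. A single node may be given either orientation along $\{t_i=0\}$.

Let $\Gamma$ be the polygon through the nodes of a component. If the component is a path, prolong $\Gamma$ by $4r$ at both ends, parallel to the line $\{t_i=0\}$ of the end node. Near a prolongation, $s$ denotes the outward coordinate along it, with $s=0$ at the end node. The *tube* of $\Gamma$ is the set where $\operatorname{dist}(p,\Gamma)\le4w$. Its *collar* is the part where $\operatorname{dist}(p,\Gamma)\ge w$.

**Lemma 5:** (a) In $B(z_i,50r)$, the curves $\Gamma$ lie within $O(h)$ of $\{t_i=0\}$. They are graphs over intervals of that line separated by gaps of at least $r$. In particular, the tubes are disjoint.

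(b) The function $a$ is defined outside the tubes, on the collars, and on the part $s\ge3r/2$ of each end of a tube.

(c) For consecutive nodes, $|\zeta_i-\zeta_{i+1}|=O(h/r)$, and $|t_i-t_{i+1}|=O(h)$ on $B(z_i,20r)$.

*Proof.* Consider two nodes between $r$ and $99r$ apart. Both lie within $2h$ of both of their lines, so the lines differ by an angle $O(h/r)$. Consecutive nodes that are not joined are more than $10r$ apart, and each contributes a prolongation of length $4r$. This gives (a) and the estimate for $t_i$.

Every rigid point is within $r$ of a node and within $2h$ of that node's line. It is therefore within $O(h)$ of a curve $\Gamma$. Beyond an end node there is no other node within $10r$, so no rigid point there has $r<s<8r$. This gives (b).

Finally, $\sigma_i\zeta_i$ is the derivative of $f_i$ in the direction $\nabla t_i$. The Jacobians of $f_i$ and $f_{i+1}$ differ by $O(\delta/r)$, which is $O(\sigma_ih/r)$ by Lemma 3. Hence $|\sigma_i\zeta_i-\sigma_{i+1}\zeta_{i+1}|=O(\sigma_ih/r)$, which gives (c). **Q.E.D.**

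## IV. The Design Algorithm

We now combine the functions $f_i$ with the positive function $a$. The main result is Theorem 1. We first build a function of the right magnitude that has isolated phase singularities, and then cancel those singularities. Write $E_z(p)=(p-z)/|p-z|$.

**Lemma 6:** There are marked points, at most one in each tube, with the following property. For any choice of signs $q_z=\pm1$ at these points, we can construct a function $F$ on the torus such that

- $L-O(\delta)\le|F|\le U+O(\delta)$;
- $F$ is tame outside the discs $B(z,w/8)$ about the marked points; and
- $FE_z^{q_z}$ is tame on $B(z,w/4)$ for each marked point $z$.

*Proof.* Outside the tubes we put $F=a$. Consider one tube. Given a function $F_i$ for each node, let $\langle F_i\rangle$ denote the function on the tube that equals $F_i$ near $z_i$ and passes from $F_i$ to $F_{i+1}$ by a smooth convex combination across the middle third of each edge. On a prolongation it equals the function of the end node.

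*Step 1: closing the valley at its ends.* Start with $H=\langle f_i\rangle$, which is tame and meets the mask within $6\delta$. If the component is a path, we modify $H$ at each end, where $H=\zeta(\sigma t+\mathrm jv)$ and $v$ depends only on $s$.

Choose an interval $I$ from $[3r/2,2r]$ and $[3r,7r/2]$. If $v$ has an isolated zero, choose one at distance at least $r/2$ from it. Let $\mu$ be the sign of $v$ on $I$, with $\mu=1$ if $v\equiv0$. Then $|\nabla v|\le2|v|/r$ on $I$, so $v^2+\delta^2$ is regular there.

Let $\chi_0(s)$ rise smoothly from $0$ to $1$ on the first half of $I$, and let $(\chi_1,\chi_2)$ be the steps across the second half. On $I$ and beyond it, redefine
$$H=\zeta(\chi_1\sigma t+\mathrm jb),\qquad b=(1-\chi_0)v+\chi_0\,\mu\sqrt{\chi_1^2(v^2+\delta^2)+\chi_2^2a^2}. \tag{4}$$
The radicand is at least $\delta^2$, and it is regular by (2) and Lemma 2. Hence $H$ is tame.

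On the first half of $I$ we have changed $H$ by at most $\delta$. From there on,
$$|H|^2=\chi_1^2(|f_i|^2+\delta^2)+\chi_2^2a^2 .$$
So $H$ still meets the mask within $O(\delta)$. Beyond $I$ it equals $\mathrm j\mu\zeta a$.

*Step 2: $H$ is regular on the collar.* Let $p$ be in the collar, and let $f_i$ be a function used at $p$. By Lemma 5(a), either $|t_i(p)|\ge w/2$, or $p$ lies beyond an end of $\Gamma$. In the latter case $H=\mathrm j\mu\zeta a$, which is regular. In the former case call $p$ a *side point*. Lemma 3 then gives
$$|f_i|\ge\sigma_i|t_i|\ge\sigma_iw/2\ge K\delta/4. \tag{5}$$
Away from the modified ends, $H-f_i$ is $O(\delta)$ and its derivatives are at most $C_\alpha\delta r^{-|\alpha|}$. Regularity follows from (5).

Where (4) applies, we have $|H|\ge\delta$ at side points, and
$$|\partial^\alpha b|\le C_\alpha\rho^{-|\alpha|}(|b|+\delta),\qquad|\partial^\alpha(\chi_1\sigma t)|\le C_\alpha\rho^{-|\alpha|}(\chi_1\sigma|t|+\delta).$$
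So $H$ is regular there too.

*Step 3: a reference phase.* Put $\Omega=\langle\zeta_i(t_i+\mathrm jg)\rangle$, where the real function $g$ is chosen as follows. On a cycle, $g=w/2$. On a path whose ends have signs $\mu_1$ and $\mu_2$, put $g=\mu_1w/2$, with one exception. If $\mu_2\ne\mu_1$, let $g$ pass smoothly and monotonically to $\mu_2w/2$ on the part $|s-r|\le w$ of the second prolongation, with $g=-\mu_1(s-r)$ for $|s-r|\le w/4$. In that case, mark the point $z$ at which $t=0$ and $s=r$.

By Lemma 5(c), $\Omega$ is regular on the tube outside $B(z,w/8)$. On $B(z,w/4)$, the ratio $\Omega/|\Omega|$ is a constant multiple of $E_z$ or of $E_z^{-1}$.

At a side point, up to angles $O(1/K)$, the number $H/\zeta_i$ lies in the closed half-plane centred on the direction $\operatorname{sign}t_i$. Since $|g|\le|t_i|$, the number $\Omega/\zeta_i$ lies within $\pi/4$ of that direction, again up to $O(1/K)$. At the other points of the collar, $H/\zeta=\mathrm j\mu a$ and $\Omega/\zeta=t+\mathrm j\mu w/2$ with $|t|<w/2$. Thus the principal argument satisfies
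$$|\operatorname{Arg}(H/\Omega)|\le3\pi/4+O(1/K)$$
throughout the collar, and it is tame there.

*Step 4: matching the exterior.* Let $\chi$ be a tame cutoff equal to $0$ within distance $w$ of $\Gamma$ and to $1$ from distance $2w$. Put
$$F=H\,\frac{|\Omega|}{\Omega}\,\exp\big(-\mathrm j\chi\operatorname{Arg}(H/\Omega)\big).$$
Then $|F|=|H|$, and $F=|H|$ from distance $2w$. Between distances $2w$ and $3w$, pass from $|H|$ to $a$ by a tame convex combination, and put $F=a$ thereafter. This preserves the mask within $O(\delta)$.

The only possible singularity of $F$ in the tube is a factor $E_z^{\pm1}$ at the marked point. Since $F$ is real from distance $2w$, we may conjugate it on this tube alone. That reverses the exponent, so either value of $q_z$ can be accommodated. **Q.E.D.**

**Lemma 7:** Suppose we are given an even number of points, with $O(1)$ of them in any disc of radius $r$. Then we can construct signs $q_z$ and a unimodular function $\Phi$ with the following property. On every disc $B(p_0,r/2)$, the function $\Phi$ is a tame function times $\prod E_z^{q_z}$, the product being over the given points in $B(p_0,r)$.

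*Proof.* For $|z-z'|\le2r$ define
$$\Theta_{z,z'}(p)=\exp\Big(\mathrm j\chi(p)\operatorname{Arg}\frac{p-z}{p-z'}\Big), \tag{6}$$
where $\chi$ is a smooth cutoff equal to $1$ on $B(z,4r)$ and to $0$ outside $B(z,5r)$. This function equals $E_z/E_{z'}$ on $B(z,4r)$, and it is tame outside $B(z,3r)$. It therefore has the stated property for the two points $z$ and $z'$, with signs $+1$ and $-1$.

Traverse the grid $r\mathbb Z^2$ row by row in alternating directions, inserting each given point after a nearest grid point. The resulting walk has steps of length at most $2r$, and $O(1)$ terms in any disc of radius $r$. Pair the given points in the order in which they occur, with signs $+1$ and $-1$.

Let $\Phi$ be the product of the functions (6) over all steps that lie between the two members of a pair. The singularities at intermediate points cancel, and only $O(1)$ factors differ from one on any disc of radius $r/2$. **Q.E.D.**

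**Theorem 1:** Let $d=2$ and $\varepsilon>0$. For masks with a stop band, there is a deterministic design algorithm with overhead $O_\varepsilon(\delta^{-1/2-\varepsilon})$. For a mask without one, the same algorithm may violate the lower bound in one prescribed disc of radius $O(\sqrt\delta/n)$, and meets the mask within $\delta$ in all other respects.

*Proof.* Apply Lemma 4, and suppose that it does not report infeasibility. Choose $z_*$ so that $L=0$ on $B(z_*,r)$, or let $z_*$ be the prescribed centre if there is no stop band.

If Lemma 6 marks an odd number of points, add $z_*$ to them. Apply Lemma 7, and use its signs in Lemma 6. The product $F\Phi$ is then tame, apart from a factor $E_{z_*}^{\pm1}$ if $z_*$ was added.

In that case, multiply by $\lambda(|p-z_*|/r)$. Here $\lambda$ is smooth, with $\lambda(\tau)=\tau$ for $\tau\le1/2$, $\tau\le\lambda(\tau)\le1$ on $[0,1]$, and $\lambda(\tau)=1$ for $\tau\ge1$. This removes the singularity, and reduces the magnitude only on $B(z_*,r)$.

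We now have a tame function that meets the mask within $O(\delta)$, apart from the stated exception. By Jackson's theorem, its de la Vallée Poussin mean of bandwidth $M=\rho^{-1}\delta^{-1/k}$ is within $C_k\delta$ of it. That mean is a filter of order $O(nM)$. Take $k>1/\varepsilon$, and replace $\delta$ by a suitable constant multiple.

It remains to check the running time. The function is given by explicit local formulae, and its discrete choices are comparisons of algebraic numbers of bounded degree. Its Fourier coefficients are needed only to inverse polynomial accuracy, so they can be computed by Riemann sums of polynomial size. **Q.E.D.**

## V. Lower Bounds on the Overhead

We now show that Theorem 1 and Proposition 1 have the right exponents. In each reduction, a satisfying assignment gives a filter of order $n$, and any acceptable filter of much higher order still reveals a satisfying assignment.

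### A. Two Dimensions

We reduce from the following problem: given $N$ signs $s_i=\pm1$ and $m$ clauses of the form $s_a+s_b+s_c+s_d=0$, decide whether all clauses can hold. This problem is NP-complete by Schaefer's theorem [13]. Fix $0<\varepsilon<1/2$, and put $\beta=\delta^{1/2-\varepsilon/4}$.

*Layout.* We work on a torus of side $P=20(N+m+1)$, with coordinates $(x,y)$, and draw closed curves called *wires*.

- Variable $i$ has two horizontal wires, at heights $10i$ and $P/2+10i$, and one straight vertical wire at $x=10i$.
- Clause $k$ has two vertical wires $x=10(N+k)\pm u(y)$.

Here $u$ is a fixed smooth nondecreasing function of the distance from $y$ to $\{0,P/2\}$. It equals $0$ up to distance $1$, and $2$ from distance $2$. Thus the two wires of a clause merge near the heights $0$ and $P/2$, which divide each of them into a lower and an upper half.

For a wire $e$, let $t_e$ be the signed offset from it, measured in $y$ for horizontal wires and in $x$ for vertical ones.

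Some crossings are *gates*, and each gate has a sign $\tau$. The vertical wire of a variable is gated to both of its horizontal wires, with $\tau=1$. The lower halves of the two wires of a clause are gated to the wires of $s_a$ and $s_b$ respectively, with $\tau=1$. The upper halves are gated to the wires of $s_c$ and $s_d$, with $\tau=-1$.

Signs $s_e$ on the wires *respect* a gate if the vertical sign there is $\tau$ times the horizontal sign.

*The mask.* Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Put
$$W(t)=1-(1-\beta)\chi(t)e^{-\mathrm jt}.$$
Then $W(-t)=\overline{W(t)}$, $\operatorname{Re}W\ge\beta$, and $|W(t)|\ge c\min(|t|,1)$. Moreover, $W(\beta t)/\beta\to1+\mathrm jt$ in $C^1$ on bounded sets as $\beta\to0$. Consider
$$F=\frac1{10}\Big(\prod_eW(s_et_e)+\frac{\beta^2}2\sum_{\text{gates }(e,e')}\chi(t_e)\chi(t_{e'})\Big). \tag{7}$$
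At most two wires affect (7) on any disc $B(p,1/2)$. A *local model* at $p$ is the function (7) on that disc, for constant signs that respect the gate if there is one.

All local models have the same modulus $A$. The gate term is at most half of the product in modulus, so $A\ge\beta^2/20$. Each factor is Lipschitz and has modulus at least $\beta$, so
$$A(p+\beta z)\le C(1+|z|)^2A(p)\qquad\text{for all }p,z. \tag{8}$$

On cells of side a small constant times $\delta$, choose rational $L$ and $U$ with
$$A-3\delta\le L\le A-\delta,\qquad A+\delta\le U\le A+3\delta.$$
Then set $L=0$ on the square $[4,6]^2$, which is away from all wires. Let $n=P\lceil\delta^{-\varepsilon/2}\rceil$.

**Lemma 8:** Let $\delta$ be small enough, depending only on $\varepsilon$. Suppose that $G$ has order at most $n\delta^{-1/2+\varepsilon}$ and meets this mask within $\delta$. Then at each $p$ within distance $\beta$ of a wire there is a local model $F$ with
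$$\beta\,|\nabla\arg G-\nabla\arg F|\le1/20\qquad\text{on }B(p,2\beta).$$

*Proof.* Suppose not, and take a sequence of instances, filters and points that fail, with $\delta\to0$. The function $G(p+\beta z)/A(p)$ has bandwidth $O(\delta^{\varepsilon/4})$. We have $|G|\le A+4\delta$ everywhere, and $|G|\ge A-4\delta$ outside the stop band. Also $\delta/A\to0$ uniformly. By (8) and Lemma 1, a subsequence converges to a polynomial $g$.

Pass to a further subsequence along which, for some local models, $F(p+\beta z)/A(p)$ converges locally in $C^1$ to a function $f$. A wire with $|t_e(p)|/\beta\to\infty$ contributes only a constant factor. If it belongs to a gate, the gate term disappears in the limit. Hence, up to a constant, $f$ has one of two forms.

The first is a product of one or two factors $1+\mathrm js_e\ell_e(z)$, where each $\ell_e$ is real, affine and nonconstant. The second, after a translation, is the gate polynomial
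$$(1+\mathrm j\tau sz_1)(1+\mathrm jsz_2)+\tfrac12 .$$
This is irreducible, because it has degree one in each variable and its $2\times2$ coefficient matrix is nonsingular.

We have $|g|=|f|>0$ on $\mathbb R^2$. So $g\bar g=f\bar f$ as polynomials, where the bar conjugates coefficients. By unique factorization, $g$ is obtained from $f$, up to a constant, by conjugating some of its irreducible factors.

Conjugating a factor amounts to reversing the sign of its wire, or both signs at a gate. Thus $g$ is, up to a constant, the limit of another sequence of local models. The $C^1$ convergence now contradicts the assumed failure. **Q.E.D.**

**Theorem 2:** For each $\varepsilon>0$ and every sufficiently small fixed rational $\delta>0$, it is NP-hard to distinguish between the following cases, given $n$ and a two-dimensional mask with a stop band.

(i) Some filter of order $n$ meets the mask.

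(ii) No filter of order at most $n\delta^{-1/2+\varepsilon}$ meets the mask within $\delta$.

*Proof.* The mask above is computable in polynomial time.

Suppose that the clauses can be satisfied. Give the wires of variable $i$ the sign $s_i$. Give the wires of each clause the signs $(s_a,s_b)$ on their lower halves and $(-s_c,-s_d)$ on their upper halves. These two pairs agree up to order, and the two offsets coincide where the wires merge.

Hence (7) defines one smooth function of modulus $A$, with derivative bounds independent of the instance and of $\beta$. By Jackson's theorem with $k>2/\varepsilon$, a filter of order $n$ is within $\delta$ of it. So (i) holds.

Conversely, let $G$ violate (ii). On a horizontal wire put $\phi=\beta\,\partial_y\arg G$, and on a vertical wire put $\phi=\beta\,\partial_x\arg G$. We compute the same quantity for a local model.

On a wire $e$, away from the merging zones, it equals
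$$s_e(1-\beta)\operatorname{Re}\frac1{1+\xi},\qquad|\xi|\le\tfrac12,$$
where $\xi$ is the ratio of the gate term to the product in (7). This has sign $s_e$ and modulus at least $2(1-\beta)/3$.

In a merging zone, each of the two wires contributes $s_e\,\omega(t_e)$ to $\beta\,\partial_x\arg F$, where $\omega=\beta\operatorname{Im}(W'/W)$. The function $\omega$ is even, and $\omega(\beta t)\to1/(1+t^2)$ uniformly in $t$ as $\beta\to0$. Where $u\ge\beta$, the contribution of the other wire therefore has modulus at most $1/4$.

By Lemma 8, $\phi$ does not vanish on any wire, except possibly on clause wires where $u<\beta$. Its sign equals the sign of that wire in the local model. By continuity, this sign is constant on each wire of a variable, and on the part $u\ge\beta$ of each half of a clause wire. Applying Lemma 8 at a gate shows that these signs respect it.

Now consider the line midway between the two wires of a clause, on an interval of heights where $u\le\beta$. There $\omega(u)\ge0.45$. So the continuous function $\beta\,\partial_x\arg G/\omega(u)$ is within $1/9$ of the sum of the two signs of the local model. That sum lies in $\{-2,0,2\}$, so it is constant on the interval.

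At the ends of the interval, the disc in Lemma 8 reaches both wires, and the sum is that of their signs. Therefore $s_a+s_b=-s_c-s_d$ for every clause. **Q.E.D.**

### B. Three or More Dimensions

Here we reduce from positive one-in-three satisfiability [13], [14]. Each clause contains three distinct variables, and exactly one of them must be true. We may assume that every variable occurs.

*Layout.* Take a three-dimensional torus whose side $P$ is a sufficiently large integer, polynomial in the size of the instance. Write its points as $p=(x,y)$, with $x$ real and $y$ complex. Variable $i$ is given a closed curve $y=\gamma_i(x)$, called a *strand*. Each clause is given its own interval of $x$, and outside these intervals strand $i$ rests at $20i+40\mathrm j$.

During the interval of a clause, its three strands move one at a time, by way of the line $\operatorname{Im}y=20$, to the points $-20$, $0$ and $20$. They then follow
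$$y=k\,\theta(x-x_c),\qquad k=-1,0,1,$$
and afterwards return to their resting places in the same manner. Here $x_c$ is an integer, and $\theta$ rises smoothly from $-20$ to $20$, with $\theta(\tau)=\tau$ for $|\tau|\le1$.

The three strands meet at the *clause point* $p_c=(x_c,0)$. At every $x$, any two strands either are at least $10$ apart, or belong to the current clause and differ by a real number. The derivatives of the $\gamma_i$ can be bounded by absolute constants. Put
$$D(p)=\min_i|y-\gamma_i(x)|,\qquad\Delta(p)=\min\big(1,\min_c|p-p_c|\big).$$

**Lemma 9:** There are absolute constants $M_0$ and $C_0$ such that, if the instance is satisfiable, some filter $G$ of order $n=M_0P$ satisfies
$$|G|\le\min(1,C_0\Delta)\ \text{ everywhere},\qquad|G|\ge D/2-\Delta/40\ \text{ where }D\le1/2. \tag{9}$$

*Proof.* Use (6) with $r=1$, and the function $\lambda$ from Theorem 1, to define
$$V(y)=\Theta_{0,2\mathrm j}(y)\,\lambda(|y|)\,\lambda(|y-2\mathrm j|).$$
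This is smooth, has modulus at most one, and equals $1$ for $|y|\ge5$. Put
$$F=\tfrac12\prod_{i\text{ true}}V(y-\gamma_i(x)).$$
True strands are always at least $10$ apart, so at most one factor differs from $1$ at each point. Hence $F$ has absolutely bounded derivatives. It also vanishes at the clause points.

Where $D\le1/2$, every $i$ satisfies $|y-\gamma_i(x)-2\mathrm j|\ge3/2$. Therefore $|F|\ge D/2$ there.

For any fixed $\eta>0$, Jackson's theorem gives a $G_0$ of bounded bandwidth that is within $\eta$ of $F$, together with its first derivatives. Let $\kappa$ be the product, over the three coordinates, of the Fejér kernels
$$\left(\frac{\sin\pi\tau}{P\sin(\pi\tau/P)}\right)^2.$$
It is nonnegative, has bandwidth $2\pi$, equals $1$ at the origin, and vanishes at the other integer points. Its integer translates sum to one. Put
$$G=G_0-\sum_cG_0(p_c)\,\kappa(p-p_c).$$
Then $G-F$ vanishes at the clause points. By Bernstein's inequality, it and its gradient are $O(\eta)$. For small $\eta$ we obtain $|G-F|\le\Delta/40$, and (9) follows. **Q.E.D.**

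**Theorem 3:** There is a constant $c>0$ with the following property. For every $d\ge3$ and every sufficiently small fixed rational $\delta>0$, it is NP-hard to distinguish between the following cases, given $n$ and a $d$-dimensional mask.

(i) Some filter of order $n$ meets the mask.

(ii) No filter of order at most $cn/\delta$ meets the mask within $\delta$.

*Proof.* It suffices to treat $d=3$, since the mask can be made constant in any further coordinates.

Round the bounds (9) outwards to a piecewise constant mask. On fine enough cells, we can do so with error at most $\delta$ in the upper bound everywhere, and in the lower bound where $D\le1/3$. We enlarge $C_0$ if necessary so that $L\le U$. By Lemma 9, satisfiable instances give case (i).

Let $K$ be a large constant, and put $c=K^{-2}$, $\beta=K\delta$ and $\delta\le K^{-2}$. Suppose that $G$ violates (ii).

For a strand $i$ and a value of $x$, let $x_c$ be the nearest meeting point of that strand. Consider the circle of radius $\varrho=\min(1,|x-x_c|)/4$ about $\gamma_i(x)$ in the $y$-plane. On it, $D=\varrho$ and $\Delta\le7\varrho$. Hence $|G|\ge\varrho/4-2\delta$, which is positive when $|x-x_c|\ge\beta$ and $K>32$. The winding number of $G$ on this circle is therefore constant along each such arc of the strand.

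We claim that, for large $K$, exactly one of the three strands of each clause has nonzero winding number at $x_c+\beta$, and that the same strand is the only one that does so at $x_c-\beta$.

Otherwise, take counterexamples with $K\to\infty$. The functions $G(p_c+\beta z)/\beta$ have bandwidth $O(1/K)$ and are bounded by $C_0|z|+2/K$. By Lemma 1, a subsequence converges to a polynomial $g$ with $|g(z)|\le C_0|z|$. So $g$ is a real-linear map from $\mathbb R^3$ to $\mathbb C$. Writing $z=(x,y)$, the lower bound of the mask gives
$$|g(z)|\ge\tfrac12\min_{k\in\{-1,0,1\}}|y-kx|-\tfrac1{40}|z| .$$
Every nonzero vector in the kernel of $g$ therefore has $x\ne0$, and satisfies $|y-kx|\le|x|/10$ for some $k$.

Thus $g$ is invertible on the plane $x=0$, and its kernel is a single line. In the planes $x=\pm1$, that line passes inside the circles of radius $1/4$ belonging to one value of $k$, and outside the others. The winding numbers of $g$ are $\pm1$ on the former and $0$ on the latter. They persist under uniform convergence, which is a contradiction and proves the claim.

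It follows that having nonzero winding number is a property of a whole strand. Declaring the corresponding variables true satisfies every clause. **Q.E.D.**

## VI. Concluding Remarks

We have determined the exponent of the extra order that polynomial-time design requires for spectral mask constraints. A design algorithm distinguishes case (i) from case (ii) in Theorems 2 and 3 whenever its overhead is at most the stated factor. Hence, unless P = NP, the exactness of the one-dimensional method of [1] has no counterpart in higher dimensions. For planar masks with a stop band, an efficient algorithm can still improve quadratically on the overhead of linear phase, and its exponent is optimal. From three dimensions on, the linear programme of Proposition 1 is optimal in the worst case, up to a constant factor.

These are asymptotic, worst-case statements. The constants in Theorem 1 are large, we have not implemented the algorithm, and the hard masks are much finer than the usual low-pass specifications. The algorithm also returns complex coefficients and does not optimize an objective. It remains open whether the same exponent holds for real coefficients, whether the stop band can be dispensed with, and whether the factors $\delta^{\pm\varepsilon}$ in two dimensions can be removed.
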